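# A short proof of global convergence for a Levenberg-Marquardt method with dynamic accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Bellavia, Gratton and Riccietti for their Levenberg-Marquardt method with inexact functions and gradients. As in their work, the gradient is Lipschitz continuous, the approximate Jacobians are bounded, and the evaluation errors and linear residuals are controlled. Our lower bound on the parameter $\lambda_{\max}$ is weaker than theirs, provided that both are computed from a valid Cauchy decrease constant. Apart from standard estimates on the step, the proof consists of two short lemmas and a telescoping sum. It also yields an $O(\epsilon^{-2})$ iteration bound under the same assumptions.

**Keywords:** Levenberg-Marquardt method, dynamic accuracy, nonlinear least-squares, global convergence.

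## 1 Introduction

The problem addressed in this note is

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2, \tag{1.1}$$

for a continuously differentiable map $F:\mathbb R^n\to\mathbb R^N$. We write $g=\nabla f$. For an accuracy level $\delta$, only approximations $F_\delta$ and $J_\delta$ of $F$ and of its Jacobian are available. They define $f_\delta=\frac12\|F_\delta\|^2$ and $g_\delta=J_\delta^TF_\delta$. Throughout, whenever level $\delta$ is used at an iterate $x_k$ with trial step $p$, we suppose that

$$|f_\delta(x)-f(x)|\le\delta\quad\text{for }x\in\{x_k,\,x_k+p\}, \tag{1.2}$$

$$\|g_\delta(x_k)-g(x_k)\|\le\bar K\delta, \tag{1.3}$$

with a fixed constant $\bar K\ge0$.

Bellavia, Gratton and Riccietti [1] designed a Levenberg-Marquardt method that selects the levels $\delta_k$ adaptively. Their main result [1, Theorem 1] is that $\delta_k\to0$ and $g(x_k)\to0$, under Assumptions 1–3 below and a lower bound on an algorithmic parameter $\lambda_{\max}$.

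The accuracy control derives from the trust-region method of [5, Section 10.6]. Related regularization methods are analysed in [2, 7], and a stochastic Levenberg-Marquardt method in [3]. These analyses do not cover the method of [1]. In [2, 7] the value at the current iterate is recomputed whenever the current step calls for more accuracy, and in [3] it is estimated afresh at each iteration. In [1] the acceptance test uses a value whose accuracy was chosen for the *previous* step.

The only proof we know for this method is the one in [1]. It bounds the number of accuracy refinements within an iteration (Lemma 6 there), inserts that bound into an expansion of the acceptance ratio (Lemma 7), and deduces that all late iterations are successful (Corollary 1).

We need neither the bound on the refinements nor the success of all late iterations. If the regularization parameter stays below $\lambda_{\max}$, the computed function values eventually decrease. If it reaches $\lambda_{\max}$, the regularization term absorbs the gradient error, and the exact function values decrease whatever the acceptance test decides. It then suffices to know that the parameter has *some* upper bound, and a crude estimate provides one.

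Section 2 recalls the method, and Section 3 proves the theorem. Section 4 checks that our condition on $\lambda_{\max}$ follows from the one in [1]. Both involve the Cauchy decrease constant, for which [1, Lemma 1] reports a value too large by a factor of two; an example shows that the theorem can fail if that value is used. Section 5 derives the complexity bound. The local analysis of [1] is not revisited.

## 2 The method

At the iterate $x_k$, with level $\delta_k$ and regularization parameter $\lambda_k$, set

$$g_k=g_{\delta_k}(x_k),\qquad J_k=J_{\delta_k}(x_k),\qquad M_k=J_k^TJ_k+\lambda_kI.$$

The step $p_k$ approximately minimizes the model $\frac12\|F_{\delta_k}(x_k)+J_kp\|^2+\frac12\lambda_k\|p\|^2$, in the sense that

$$M_kp_k=-g_k+r_k,\qquad \|r_k\|\le\epsilon_k\|g_k\|. \tag{2.4}$$

The resulting decrease of the model is

$$\Delta_k=-g_k^Tp_k-\tfrac12\|J_kp_k\|^2-\tfrac12\lambda_k\|p_k\|^2. \tag{2.5}$$

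We denote the initial level by $\bar\delta$. Outside the inner loop, $\delta_k$ and $p_k$ always denote the final values of iteration $k$.

**Algorithm 2.1** (from [1]). Choose $x_0$, $\bar\delta\ge0$, $\kappa_d>0$, $\alpha\in[\frac12,1)$, $\beta>1$, $\gamma>1$, $\eta_1\in(0,1)$, $\eta_2>0$ and $\lambda_{\max}\ge\lambda_0>0$. Put $\delta_{-1}=\bar\delta$ and start at level $\bar\delta$. For $k=0,1,\dots$:

1. Compute $p_k$ satisfying (2.4).
2. If the test
$$\delta_k\le\kappa_d\lambda_k^\alpha\|p_k\|^2 \tag{2.6}$$
fails, divide $\delta_k$ by $\beta$ and return to step 1.
3. Form
$$\rho_k=\frac{f_{\delta_{k-1}}(x_k)-f_{\delta_k}(x_k+p_k)}{\Delta_k}. \tag{2.7}$$
   - (a) If $\rho_k\ge\eta_1$, the iteration is *successful*. Put $x_{k+1}=x_k+p_k$. Put $\lambda_{k+1}=\min\{\gamma\lambda_k,\lambda_{\max}\}$ if $\|g_k\|<\eta_2/\lambda_k$, and $\lambda_{k+1}=\lambda_k$ otherwise. Start the next iteration at level $\delta_k$.
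   - (b) Otherwise put $x_{k+1}=x_k$ and $\lambda_{k+1}=\gamma\lambda_k$. Start the next iteration at level $\delta_{k-1}$.

In (2.7), $\delta_{k-1}$ is the level that passed (2.6) at iteration $k-1$, even if that iteration was unsuccessful. This is also its meaning in the proof of [1, Lemma 6]. Keeping an older value after a rejection would not work, since a stored value equal to zero would block every later step.

Let $S$ be the set of successful iterations. Step 3 gives

$$\lambda_0\le\min\{\lambda_k,\lambda_{\max}\}\le\lambda_{k+1}\le\gamma\lambda_k. \tag{2.8}$$

It also gives $\delta_{k+1}\le\max\{\delta_k,\delta_{k-1}\}$ for all $k$, and $\delta_{k+1}\le\delta_k$ for $k\in S$. By induction,

$$\delta_j\le\bar\delta\ \text{ for all }j,\qquad \delta_j\le\delta_k\ \text{ whenever }k\in S\text{ and }j\ge k. \tag{2.9}$$

The Jacobians and the linear solver are subject to the following requirements from [1].

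**Assumption 1.** *There is $\kappa_J>0$ such that $\|J_\delta(x_k)\|\le\kappa_J$ for every $k$ and every level $\delta$ used at iteration $k$.*

**Assumption 2.** *For some $\theta_1>0$ and $\theta_2\in(0,\frac12]$, the tolerances in (2.4) satisfy*

$$0\le\epsilon_k\le\min\left\{\frac{\theta_1}{\lambda_k^\alpha},\ \sqrt{\frac{\theta_2\lambda_k}{\|J_k\|^2+\lambda_k}}\right\}. \tag{2.10}$$

The next estimates are standard, cf. [4, Lemma 4.1] and [1, Lemma 4].

**Lemma 1.** *Under Assumption 2,*

$$\|p_k\|\le(1+\epsilon_k)\frac{\|g_k\|}{\lambda_k}\le\frac{2\|g_k\|}{\lambda_k}, \tag{2.11}$$

*and the Cauchy decrease condition*

$$\Delta_k\ge\frac\theta2\,\frac{\|g_k\|^2}{\|J_k\|^2+\lambda_k} \tag{2.12}$$

*holds with $\theta=1-\theta_2$.*

*Proof.* We have $p_k=M_k^{-1}(r_k-g_k)$, and the eigenvalues of $M_k$ lie in $[\lambda_k,\|J_k\|^2+\lambda_k]$. This gives (2.11). Substitution in (2.5) gives

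$$2\Delta_k=g_k^TM_k^{-1}g_k-r_k^TM_k^{-1}r_k\ge\left(\frac1{\|J_k\|^2+\lambda_k}-\frac{\epsilon_k^2}{\lambda_k}\right)\|g_k\|^2, \tag{2.13}$$

and (2.12) follows from (2.10). □

From now on, $\theta>0$ is any constant for which (2.12) holds at all iterations.

Under Assumptions 1 and 2 the algorithm can break down only at a stationary point, cf. [1, Lemma 2]. Indeed, if the inner loop never ends, then along it $\delta_k\to0$, and $p_k\to0$ because (2.6) keeps failing. Since $(1-\sqrt{\theta_2})\|g_k\|\le(\kappa_J^2+\lambda_k)\|p_k\|$ by (2.4), we get $g(x_k)=0$ from (1.3). If the loop ends with $\Delta_k=0$, then $g_k$, $p_k$, $\delta_k$ and $g(x_k)$ vanish in turn. As in [1], the convergence theorem therefore concerns infinite runs, in which every $\Delta_k$ is positive.

## 3 Global convergence

We first compare the model decrease with the decrease of the exact objective. This requires smoothness of $f$.

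**Assumption 3.** *The gradient $g$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.*

Define

$$c(\lambda)=\frac{2\bar K\sqrt{\bar\delta\kappa_d}}{\lambda^{1-\alpha/2}},\qquad 
\omega(\lambda)=\Big(1+\frac{\theta_1}{\lambda^{\alpha}}\Big)^2\,\frac{L(\kappa_J^2+\lambda)}{\theta\lambda^2}.$$

Both functions are non-increasing and tend to zero as $\lambda\to\infty$.

**Lemma 2.** *Under Assumptions 1–3,*

$$\delta_k\le4\kappa_d\lambda_k^{\alpha-2}\|g_k\|^2,\qquad 
\|g(x_k)-g_k\|\le\tfrac12c(\lambda_k)\lambda_k\|p_k\|\le c(\lambda_k)\|g_k\|. \tag{3.14}$$

*If $c(\lambda_k)\le1$, then*

$$f(x_k)-f(x_k+p_k)\ge\big(1-\omega(\lambda_k)\big)\Delta_k. \tag{3.15}$$

*Proof.* By (1.3) and (2.9), $\|g(x_k)-g_k\|\le\bar K\sqrt{\bar\delta\,\delta_k}$. All of (3.14) now follows from (2.6) and (2.11).

If $c(\lambda_k)\le1$, then $|(g(x_k)-g_k)^Tp_k|\le\frac12\lambda_k\|p_k\|^2$, which is the regularization term in (2.5). Hence $-g(x_k)^Tp_k\ge\Delta_k$, and Taylor's formula with Assumption 3 gives

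$$f(x_k)-f(x_k+p_k)\ge\Delta_k-\tfrac L2\|p_k\|^2.$$

Finally, $\frac L2\|p_k\|^2\le\omega(\lambda_k)\Delta_k$ by (2.10)–(2.12) and Assumption 1. □

The gradient estimate in (3.14) comes from the proof of [1, Lemma 5]. The use of a large regularization parameter to force a decrease of the exact objective also appears in [3] and, for exact data, in the majorization argument of [6].

The next lemma deals with the outdated level in (2.7). The idea of comparing consecutive gradients occurs within the proof of [1, Lemma 6].

**Lemma 3.** *Under Assumptions 1–3, $\lambda_k\le\Lambda$ for all $k$, where $\Lambda$ depends only on the parameters of the algorithm and on $\bar K,\kappa_J,\theta,\theta_1,L$.*

*Proof.* We show that iteration $k$ is successful if $\lambda_k$ is large. By (2.8), $\lambda_{k-1}\ge\lambda_k/\gamma$ for $k\ge1$. So if $\lambda_k$ exceeds a suitable constant, then $k\ge1$ and $c(\lambda_j)+2L/\lambda_j\le\frac12$ for $j=k-1,k$. By (3.14), Assumption 3 and (2.11),

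$$\|g_{k-1}-g_k\|\le c(\lambda_{k-1})\|g_{k-1}\|+L\|p_{k-1}\|+c(\lambda_k)\|g_k\|\le\tfrac12\|g_{k-1}\|+\tfrac12\|g_k\|.$$

Thus $\|g_{k-1}\|\le3\|g_k\|$, and (3.14) yields

$$\delta_{k-1}+\delta_k\le40\kappa_d\gamma^2\lambda_k^{\alpha-2}\|g_k\|^2.$$

Since $x_k$ is either $x_{k-1}$ or $x_{k-1}+p_{k-1}$, (1.2) shows that the numerator of $\rho_k$ is within $\delta_{k-1}+\delta_k$ of $f(x_k)-f(x_k+p_k)$. By (3.15) and (2.12),

$$\rho_k\ge1-\omega(\lambda_k)-\frac{80\kappa_d\gamma^2(\kappa_J^2+\lambda_k)}{\theta\lambda_k^{2-\alpha}}.$$

As $\alpha<1$, the right-hand side tends to $1$ when $\lambda_k\to\infty$. So there is a constant $\hat\lambda$ such that $\lambda_k\ge\hat\lambda$ implies $k\in S$. For $k\in S$ we have $\lambda_{k+1}\le\max\{\lambda_k,\lambda_{\max}\}$. By induction we may take $\Lambda=\max\{\gamma\hat\lambda,\lambda_{\max}\}$. □

The size of $\Lambda$ plays no role in the convergence proof. We only need (3.15) to give descent at $\lambda_{\max}$.

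**Assumption 4.** *The parameter $\lambda_{\max}$ satisfies $c(\lambda_{\max})\le1$ and $\omega(\lambda_{\max})<1$.*

**Theorem 1.** *Under Assumptions 1–4, every infinite run of Algorithm 2.1 satisfies*

$$\lim_{k\to\infty}\delta_k=0,\qquad\lim_{k\to\infty}\|g(x_k)\|=0.$$

*Proof.* Each unsuccessful iteration multiplies $\lambda_k$ by $\gamma$, so $S$ is infinite by Lemma 3. Put $\sigma=\min\{\eta_1,1-\omega(\lambda_{\max})\}>0$. We claim that there are numbers $\Phi_k\ge0$ such that, for all large $k$,

$$\Phi_k-\Phi_{k+1}\ge\sigma\Delta_k\ \text{ if }k\in S,\qquad \Phi_{k+1}=\Phi_k\ \text{ if }k\notin S.$$

- If $\lambda_k<\lambda_{\max}$ for all $k$, then $\{\lambda_k\}$ is non-decreasing by (2.8), so only finitely many iterations are unsuccessful. By the acceptance test, we may take $\Phi_k=f_{\delta_{k-1}}(x_k)$.
- Otherwise, (2.8) gives $\lambda_k\ge\lambda_{\max}$ from some index on. By (3.15) and Assumption 4, we may take $\Phi_k=f(x_k)$.

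Summation gives $\sum_{k\in S}\Delta_k<\infty$. Since $\lambda_0\le\lambda_k\le\Lambda$, relations (2.12), (3.14) and (1.3) show in turn that $g_k$, $\delta_k$ and $g(x_k)$ tend to zero along $S$. By (2.9), the whole sequence $\{\delta_k\}$ tends to zero. So does $\{g(x_k)\}$, because $x_j=x_k$ when $k$ is the first element of $S$ with $k\ge j$. □

## 4 The condition on $\lambda_{\max}$

We now verify that Theorem 1 contains [1, Theorem 1]. In place of Assumption 4, that result requires

$$\lambda_{\max}>\gamma\max\{\nu\lambda^*,\bar\lambda\},\qquad 
\lambda^*=\Big(2\bar K\sqrt{\bar\delta\kappa_d}\Big)^{\frac2{2-\alpha}},\qquad 
\bar\lambda=\Big(\frac{\varphi}{1-\eta_1}\Big)^{\frac1{1-\alpha}}, \tag{4.16}$$

where $\nu>1$ and

$$\varphi=A\left(\frac{2\theta_1}{\lambda_0^{2\alpha-1}}+\frac{2L}{\lambda_0^\alpha}+4(3+\bar\beta)\kappa_d+\frac{8\kappa_d\bar g}{\lambda_0}\right),\qquad A=\frac{1+\kappa_J^2/\lambda_0}{\theta}.$$

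Here $\bar g=\kappa_J\sqrt{2f_{\bar\delta}(x_0)}$, the constant $\bar\beta>0$ is the bound of [1, Lemma 6] on the refinement of the level within an iteration, and $\theta$ is the constant of the Cauchy condition (2.12).

**Lemma 4.** *Let Assumptions 1–3 hold and let $\theta$ satisfy (2.12). Then (4.16) implies Assumption 4, whatever the values of $\bar\beta,\bar g\ge0$.*

*Proof.* The inequality $\lambda_{\max}>\lambda^*$ means that $c(\lambda_{\max})<1$.

The identity in (2.13) gives $2\Delta_0\le\|g_0\|^2/\lambda_0$. Comparing with (2.12), we obtain $A\ge1$. Put $a=\theta_1/\lambda_{\max}^\alpha$ and $b=AL/\lambda_{\max}$. We divide $\lambda_{\max}^{1-\alpha}>\varphi$ by $\lambda_{\max}^{1-\alpha}$ and discard the last two terms of $\varphi$. Since $\lambda_{\max}\ge\lambda_0$ and $\alpha\ge\frac12$,

$$1>2Aa\Big(\frac{\lambda_{\max}}{\lambda_0}\Big)^{2\alpha-1}+2b\Big(\frac{\lambda_{\max}}{\lambda_0}\Big)^{\alpha}\ge a+2b. \tag{4.17}$$

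Therefore $a<1$ and

$$\omega(\lambda_{\max})\le(1+a)^2b<\tfrac12(1+a)(1-a^2)\le1.\qquad\square$$

Some care is needed with the value of $\theta$. In [1, Lemma 1], (2.12) is asserted with $\theta=2(1-\theta_2)$. This cannot hold in general for $\theta_2<\frac12$, because for $n=1$ and $r_k=0$ condition (2.12) is an equality with $\theta=1$.

The discrepancy is harmless if $\lambda_{\max}\ge4\lambda_0$. Indeed, define $A$ and $b$ with $\theta=1-\theta_2$. Evaluating (4.16) with the doubled value halves the middle member of (4.17), which is still at least $a+2b$. Without this restriction, the doubled value can make the conclusion false.

**Example.** Let $n=N=1$ and $F(x)=\sqrt{10^4+0.85x^2}$, so that $g(x)=0.85x$ and $L=0.85$. For a small $\kappa_d>0$, take

$$x_0=1,\quad \alpha=\tfrac12,\quad\lambda_0=\lambda_{\max}=1,\quad\beta=\gamma=\nu=1.001,\quad\theta_1=0.1,\quad\theta_2=0.011,$$

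$$\eta_1=\kappa_d,\quad\eta_2=2,\quad\bar\delta=4\kappa_d,\quad\bar K=0.99/\bar\delta.$$

Only the levels $\bar\delta$ and $\delta'=\bar\delta/\beta$ will occur. Let $f_{\bar\delta}=f$ and $f_{\delta'}=f+\delta'$. At both levels let $F_\delta=\sqrt{2f_\delta}$ and $J_\delta(x)=1.83x/F_\delta(x)$, so that $g_\delta(x)=1.83x$. On $[-1,1]$ the bounds (1.2) and (1.3) hold, and $|J_\delta|\le\kappa_J=0.02$.

At $x=\pm1$ with $\lambda\in\{1,\gamma\}$, the step $p=-2x$ leaves a residual below $0.173$, while (2.10) allows $0.182$. Starting from $x=\pm1$, $\lambda=1$ and level $\bar\delta$, the following two iterations are therefore admissible.

1. The solver returns the exact step. Its length is below $2$, so (2.6) fails. At level $\delta'$ the solver returns $p=-2x$, and (2.6) holds. The numerator of (2.7) is $-\delta'$, so the step is rejected.
2. Now $\lambda=\gamma$ and the level is again $\bar\delta$. The solver returns $p=-2x$, and (2.6) holds. The numerator is $\delta'>2\kappa_d$ and $0<\Delta_k<2$, so the step is accepted. The new state is $-x$, $\lambda=1$, level $\bar\delta$.

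The run cycles with $|g(x_k)|=0.85$. Yet $\gamma\nu\lambda^*<0.99$, and with $\theta=2(1-\theta_2)$ the limit of $\gamma\bar\lambda$ as $\kappa_d\to0$ is below $0.93$, because $\bar\beta$ and $\bar g$ do not depend on $\kappa_d$. So (4.16) with the doubled value holds for small $\kappa_d$.

With the valid constant $\theta=1-\theta_2$, the example has $c(\lambda_{\max})=0.99$ and $\omega(\lambda_{\max})<1.05$. Hence the bound $1$ on $\omega$ in Assumption 4 cannot be raised to $1.05$.

## 5 Complexity

The same two decreasing quantities give the order of complexity obtained in [1, Corollary 2], with a different constant. With $\Lambda$ and $\sigma$ as in Section 3, put

$$N_0=\Big\lceil\log_\gamma\frac{\lambda_{\max}}{\lambda_0}\Big\rceil,\qquad B=f_{\bar\delta}(x_0)+(2N_0+1)\bar\delta.$$

**Corollary 1.** *Let Assumptions 1–4 hold. If iterations $0,\dots,T-1$ are completed with $\|g_k\|>\epsilon>0$, then*

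$$T\le\Big(1+\log_\gamma\frac\Lambda{\lambda_0}\Big)\Big(1+\frac{2(\kappa_J^2+\Lambda)B}{\sigma\theta\,\epsilon^2}\Big).$$

*Proof.* Let $m$ be the first index $k<T$ with $\lambda_k\ge\lambda_{\max}$, or $m=T$ if there is none. At most $N_0$ iterations before $m$ are unsuccessful. By (1.2), each of them raises $f_{\delta_{k-1}}(x_k)$ by at most $2\bar\delta$, while each successful one lowers it by at least $\sigma\Delta_k$. Since $f(x_m)\le f_{\delta_{m-1}}(x_m)+\bar\delta$, we obtain

$$\sigma\sum_{k\in S,\ k<m}\Delta_k+f(x_m)\le B.$$

By (3.15), $f(x_m)\ge\sigma\sum_{k\in S,\ m\le k<T}\Delta_k$. So by (2.12), the number $s$ of successful iterations is at most $2(\kappa_J^2+\Lambda)B/(\sigma\theta\epsilon^2)$. The unsuccessful iterations form at most $s+1$ blocks of consecutive indices. By Lemma 3, each block has length at most $\log_\gamma(\Lambda/\lambda_0)$. □

## 6 Conclusions

Under Assumptions 1–4, global convergence of the method of [1] follows from two facts: the regularization parameter is bounded, and either the computed or the exact function values eventually decrease. The argument needs no bound on the inner loop, no uniform bound on the gradients, and no proof that the iterations are eventually all successful. As a result, the condition on $\lambda_{\max}$ no longer involves $\beta$, $\gamma$, $\eta_1$ or the initial function value.
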